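# Fluctuations of the infinite-temperature Minority Game with real memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hart *et al.* predicted that the fluctuations in the Minority Game (MG) stay below the coin-toss value even when each agent chooses between two strategies with a fair coin. We analyse this limit rigorously, with real memory and the full strategy space. For every odd number of agents $N\ge3$ and every memory size $m$, the run-averaged mean square deviation of the attendance from $N/2$ *exceeds* the coin-toss value $N/4$. If $N\to\infty$ first and $m$ is then large, so does the run-averaged variance: the predicted factor $1-2^{-(m+1)}$ becomes $1+(1+o(1))(m\ln2)^2\,2^{-(m+1)}$. In the same limit we obtain the exact laws of the run-to-run spread and of the history frequencies.

---

In the MG of Challet and Zhang [1], $N$ agents use the last $m$ outcomes to try to join the smaller of two groups. Cavagna *et al.* [2] found that a noisy choice of strategy can reduce the fluctuations, although their high-temperature results were disputed [3]. Hart, Jefferies, Johnson and Hui [4] let each agent play the worse of two strategies with probability $\theta$. For infinite temperature, $\theta\to1/2$, their Eq. (10) gives

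$$\sigma^2=\frac N4\left[1-2^{-(m+1)}\right],\tag{1}$$

so that an advantage over coin tossing would survive any amount of noise. Coolen, Heimel and Sherrington [5] later treated this kind of noise with random histories in the thermodynamic limit, where the correction in Eq. (1) vanishes. Challet and Marsili [6] described real histories as a randomly biased walk on the de Bruijn graph, and gave an approximate theory of their unequal frequencies. Coolen [7] developed a generating functional theory for real histories, and Ho *et al.* [8] showed numerically that they matter in the crowded regime. We know of no rigorous treatment of the infinite-temperature game with real memory.

In this paper we show that, on average over runs, this game never keeps the attendance closer to $N/2$ than coin tossing does. We then determine the sharp correction at large $m$, whose sign is opposite to that in Eq. (1). The key observation is that for $N\to\infty$ the history is exactly a random walk in a Dirichlet environment. This lets us use Sabot's time-reversal lemma [9] and his method of flows [10]. The counting of collisions between walks follows an idea used for random digraphs by Bordenave, Caputo and Salez [11].

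Put $P=2^m$ and $L=\ln P$. Each agent draws two strategies independently and uniformly from all maps $\{0,1\}^m\to\{\pm1\}$, where $+1$ means option 1. Let $A$ be the sum of the actions. The winning option is appended to the history, whose initial value is independent of the strategies. We write $\langle\cdot\rangle$ for the infinite-time average in one run and $\mathbb E$ for the average over runs. Define

$$\hat\sigma^2=\tfrac14\langle A^2\rangle,\qquad \sigma^2=\hat\sigma^2-\tfrac14\langle A\rangle^2,\qquad \sigma_c^2=\tfrac14N .$$

Thus $\hat\sigma$ measures the distance of the attendance from $N/2$, and $\sigma$ is its standard deviation. We set $\theta=1/2$ throughout, so the scores play no role.

At history $x$, let $N_x$ be the number of agents whose strategies disagree, and let $\Omega_x$ be the total action of the others. The pairs $(N_x,\Omega_x)$ are independent. Given $N_x$, the variable $\Omega_x$ is a sum of $N-N_x$ fair signs. At each visit to $x$, $A$ equals $\Omega_x$ plus $N_x$ fresh fair signs. The history is therefore a Markov chain, which appends 1 with probability $p_x=\Pr(A<0\mid x)$. If $\pi_x$ is the long-run frequency of $x$, then

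$$\langle A^2\rangle=\sum_x\pi_x(N_x+\Omega_x^2),\qquad \langle A\rangle=\sum_x\pi_x\Omega_x .\tag{2}$$

For random histories, $\pi_x=1/P$ gives $\mathbb E\hat\sigma^2=N/4$ and $\mathbb E\langle A\rangle^2=N/(2P)$. So Eq. (1) is exact for the run-averaged variance with random histories, and its whole deficit is the subtracted mean. For real memory we prove the following.

**Theorem 1.** *For every odd $N\ge3$ and every $m\ge1$, $\ \mathbb E\hat\sigma^2>\sigma_c^2$.*

**Theorem 2.** *Let $N\to\infty$ at fixed $m$. As $m\to\infty$, the limiting ratios satisfy*

$$\frac{\mathbb E\sigma^2}{\sigma_c^2}=1+2^{-(m+1)}\left[L^2-L\ln L+O(L)\right],\tag{3}$$

$$\frac{\mathbb E\sigma}{\sigma_c}=1+2^{-(m+2)}\left[L^2+O(L\ln L)\right].\tag{4}$$

*Equation (3) also holds for $\hat\sigma$.*

**Theorem 3.** *In the same order of limits, $\sqrt P(\sigma^2/\sigma_c^2-1)$ converges in law to a centred Gaussian of variance $3/4$. The empirical distribution of the numbers $P\pi_x$ converges in probability to the density $4ye^{-2y}$ on $y>0$. This last statement also holds when $N,m\to\infty$ together with $N\ge P^\gamma$ for some fixed $\gamma>0$, and in particular at fixed $P/N$.*

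*Proof of Theorem 1.* Fix the strategies. For $0<\lambda<1$, decomposing the history $X_t$ into excursions from $x$ gives

$$\sum_{t\ge0}\lambda^t\Pr(X_t=x)=\frac{\alpha}{1-p_x\beta_1-(1-p_x)\beta_0}.$$

Here $\alpha$ is the generating function of the hitting time of $x$, and $\beta_b$ is that of the return time after outcome $b$. None of these depends on $p_x$, so the expression is convex in $p_x$. Multiplying by $1-\lambda$ and letting $\lambda\to1$ shows that the expected frequency $\bar\pi_x(p_x)$ is convex. Hence $\bar\pi_x(p)+\bar\pi_x(1-p)$ is nondecreasing in $|p-1/2|$.

Now condition on $N_x$ and on the data at all other histories. The symmetry $\Omega_x\to-\Omega_x$ sends $p_x$ to $1-p_x$, and $|p_x-1/2|$ is nondecreasing in $|\Omega_x|$. Two nondecreasing functions of $|\Omega_x|$ have nonnegative covariance. Therefore

$$\mathbb E[\pi_x\Omega_x^2]\ge\mathbb E[\pi_x(N-N_x)].$$

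Summing over $x$ in Eq. (2) gives $\mathbb E\langle A^2\rangle\ge N$.

For strictness, take $x=0^m$ and the event that $N_x=N-2$ and $N_y=N$ for all $y\ne x$. On it $\bar\pi_x=1/(1+cp_x)$ with $c>0$, which is strictly convex. The values $|\Omega_x|=0$ and $2$ give different values of $|p_x-1/2|$, so the covariance is positive. ∎

Now let $N\to\infty$. The variables $-\Omega_x\sqrt{2/N}$ converge to independent standard Gaussians $z_x$, and $N_x/N\to1/2$. The frozen bias and the fresh noise have equal variances, so $p_x\to\Phi(z_x)$, where $\Phi$ is the Gaussian distribution function. *The limiting $p_x$ are independent and uniform on $(0,1)$.* With $f_x=z_x^2-1$,

$$\frac{\sigma^2}{\sigma_c^2}\to Q=1+\frac12\sum_x\pi_xf_x-\frac12\Big(\sum_x\pi_xz_x\Big)^2.\tag{5}$$

For $\hat\sigma$ the last term is absent. The convergence holds in law because the limiting chain is irreducible. The means converge too, since both ratios are at most $1+\sum_x\Omega_x^2/N$, which has bounded second moment.

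The constant histories $0^m$ and $1^m$ carry the only loops of the graph. Let $K$ be the chain with these loops deleted, so that it leaves the two vertices at once. Let $\rho$ be its stationary law, and put $a=\rho_{0^m}$ and $b=\rho_{1^m}$. For a measure $\mu$ and $h=f$ or $z$, write $\mu(h)=\sum\mu_xh_x$, the sum being over nonconstant $x$. We will prove that, for $\delta=10^{-3}$,

$$\mathbb E\rho(f)=O(1/P),\qquad \mathbb E\rho(f)^2+\mathbb E\rho(z)^2=O(1/P),\tag{6}$$

$$\mathbb E(Pa)=\tfrac12+O(P^{-\delta}),\qquad \mathbb E(Pa)^{3/2}=O(1).\tag{7}$$

By symmetry Eq. (7) also holds for $b$. From now on $m$ is large, and $c,C$ denote positive constants independent of $m$.

*Proof of Theorem 2, given Eqs. (6) and (7).* Label the constant histories by the subscripts 0 and 1. Their escape probabilities $q,q'$ are uniform, and independent of each other and of $K$. To obtain $\pi$ from $\rho$, replace $a,b$ by $a/q,b/q'$ and divide by

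$$Z=B+a/q+b/q'\ge1,\qquad B=1-a-b.$$

We have $B\ge1/2$, because the successor of each constant history has at least its weight.

Since $\pi_0\le\min(1,a/q)$, we have $\mathbb E\pi_0^2=O(1/P)$. Also $1-1/Z\le\pi_0+\pi_1$. By Eq. (6) and Cauchy–Schwarz, the nonconstant histories contribute $\mathbb E[\rho(f)/Z]=O(1/P)$ to $\mathbb E\sum_x\pi_xf_x$.

Next, $\pi_0=w/(w+q)$, where $w=a/(B+b/q')\le2a\le1$ is independent of $q$. We have

$$|a-w|\le a\,[2a+\min(1,2b/q')],$$

so Hölder's inequality and Eq. (7) give $\mathbb E|a-w|=O(P^{-4/3})$. Thus $Y=Pw$ satisfies

$$\mathbb EY=\tfrac12+O(P^{-\delta}),\qquad \mathbb E[Y\ln^2Y]=O(1).\tag{8}$$

Put $\ell=\ln(e^2/w)=L+2-\ln Y$. For $q\le1/3$ the Gaussian tail gives $z_0^2=2\ln(1/q)-\ln\ln(1/q)+O(1)$. Splitting the integral at $q=w$, we find

$$\mathbb E[\pi_0f_0\mid w]=w\int_0^1\frac{f_0\,dq}{w+q}=w\left[\ell^2-\ell\ln\ell+O(\ell)\right].$$

Similarly $\mathbb E[\pi_0^2z_0^2\mid w]=O(w\ell)$. Averaging with Eq. (8) yields

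$$\mathbb E[\pi_0f_0]=\frac{L^2-L\ln L+O(L)}{2P},\qquad \mathbb E\Big(\sum_x\pi_xz_x\Big)^2=O(L/P).$$

The history $1^m$ contributes the same amount as $0^m$. Substitution in Eq. (5) proves Eq. (3).

For Eq. (4), use $2(\sqrt Q-1)=Q-1-(\sqrt Q-1)^2$. The last term is at most $\chi(|Q-1|)$, where $\chi(u)=\min(u,u^2)$ obeys $\chi(u+v)\le4\chi(u)+4\chi(v)$. Bounding $\chi(u)$ by $u$ for $q\le w\ell$ and by $u^2$ otherwise gives

$$\mathbb E[\chi(\pi_0|f_0|)\mid w]=O(w\ell\ln\ell).$$

The other terms of $Q-1$ were bounded above. Hence $\mathbb E(\sqrt Q-1)^2=O(L\ln L/P)$. ∎

To establish Eqs. (6) and (7) we must control $\rho$ with an expected error smaller than $1/P$. For an edge $e=(x,y)$ of $K$, put $p_e=K(x,y)$ and $\check p_e=\rho_xp_e/\rho_y$. We use the following case of Sabot's lemma [9].

*Consider a finite strongly connected digraph in which every vertex has equal in-degree and out-degree. If the vectors of outgoing probabilities $p_e$ at the vertices are independent and uniform on their simplices, then so are the vectors of incoming probabilities $\check p_e$.*

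For uniform $p$, the variable $1+\ln p$ has mean zero, and $\mathbb E[p^{-u}(1-p)^{-v}]<\infty$ when $u,v<1$. Cauchy–Schwarz and independence within each family therefore give

$$\mathbb E\exp\sum_ec_e(\ln\check p_e-\ln p_e)\le\exp\Big(C+C\sum_ec_e^2\Big)\quad\text{if all }|c_e|\le\tfrac38.\tag{9}$$

The forced edges at the constant histories contribute only a bounded factor.

By the *fair walk* we mean the walk on the full graph that appends independent fair bits. Let $\varphi^x(e)$ be the expected number of times it uses $e$ in $m$ steps from $x$. Its $j$th edge is uniform on $2^j$ edges, so $\|\varphi^x\|_2\le3$. Its endpoint is uniform. Let $g\le1/P$ be the geometric mean of $\rho$. Telescoping along the walk gives

$$\psi_x:=\ln(\rho_x/g)=\sum_{e\text{ not a loop}}\varphi^x(e)(\ln\check p_e-\ln p_e).\tag{10}$$

The backward fair walk gives the same formula with the opposite sign.

Take $u=10^{m-1}$ and $v=0^{m-1}1$. Since $a\le\min(\rho_u,\rho_v)$, we have $(Pa)^{3/2}\le\exp[\frac34(\psi_u+\psi_v)]$. Expand $\psi_v$ forwards and $\psi_u$ backwards. The position of the first 1 in the $(m+1)$-bit word of an edge fixes the only step at which the walk from $v$ can use it. Thus $0\le\varphi^v\le1/2$, and likewise for the backward walk from $u$. The two expansions have opposite signs, so Eq. (9) applies. This proves the second part of Eq. (7).

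We next show that only short cycles can slow the chain down. Given an integer $k_1$, let $\mathcal R$ be the set of vertices on simple cycles of $K$ of length at most $k_1$. Its size is bounded independently of $m$. The *depth* of such a cycle is the reciprocal of the largest probability of an exit edge. Let $D$ be the greatest depth. Every cycle has at least two independent exits, so

$$\Pr(D>u)\le Cu^{-2}.\tag{11}$$

**Lemma 1.** *For each $\delta>0$ there is $k_1$ such that, with probability $1-O(P^{-3})$, every probability vector $\mu$ satisfies $\|\mu e^{t(K-I)}-\rho\|_1\le P^{-3}$ for all $t\ge P^\delta D$. On this event,*

$$\|\mu-\rho\|_1\le P^\delta D\,\|\mu(K-I)\|_1+P^{-3}.\tag{12}$$

*Proof.* Put $\epsilon=\delta/4$. Call $x$ *bad* if $|\psi_x|>\epsilon L$, or if one of its outgoing edges has $p_e<P^{-\epsilon}$. For a set $S$ of $k$ vertices,

$$\sum_{x\in S}\varphi^x(e)\le\sum_{j\ge1}\min(k2^{-j},\tfrac12)\le\log_2k+2.$$

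Take $\lambda=1/(3\log_2k+6)$ and sum Eq. (9) over the choices of signs. This gives $\mathbb E\exp(\lambda\sum_S|\psi_x|)\le C_k$. Hence all of $S$ is bad with probability $O(P^{-\epsilon\lambda k/2})$. Fix $k$ so large that this is $O(P^{-5})$.

Let $r=\lceil2\log_2m\rceil$. Only $O(m^2)$ vertices lie within $r$ forward steps of a given vertex. By a union bound, with probability $1-O(P^{-3})$ every such neighbourhood has fewer than $k$ bad vertices, and every $p_e\ge P^{-5}$. We work on this event.

Step $j$ of a fair walk is bad with probability at most $k2^{-\min(j,r)}$. Put $j_0=\lceil\log_2(8k)\rceil$, and call $x$ *safe* if no bad vertex lies within $j_0$ forward steps of it. At least half the vertices are safe. From a safe vertex, at least $3/4$ of the $m$-step paths avoid all bad vertices. Finally, fewer than $k_1:=k2^{j_0+1}$ unsafe vertices lie within $r-j_0$ forward steps of any vertex.

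From any $x$, follow the likelier edge for $k_1$ steps. If this closes a cycle, go round to its likeliest exit, take it, and follow the likelier edge for $k_1$ more steps. These last vertices are distinct, since a word that has just broken one short period cannot have another. In either case we meet $k_1$ distinct vertices. Thus $x$ reaches a safe vertex $x^*$ in a bounded number of steps, with probability at least $c/D$.

For a function $h$, let $\mathcal E(h)=\sum_{x,y}\rho_xK(x,y)(h_x-h_y)^2$. By stationarity the same sum for $K^j$ is at most $j^2\mathcal E(h)$. Consequently

$$\sum_x\rho_x(h_x-h_{x^*})^2\le CD\,\mathcal E(h),\qquad \sum_{x:\,x^*=y}\rho_x\le CD\rho_y\le CDgP^\epsilon\tag{13}$$

for every safe $y$.

For two safe vertices there are at least $P/2$ endpoints to which both $m$-step paths avoid bad vertices. Every non-loop edge on these paths has $\rho_xp_e\ge gP^{-2\epsilon}$. Each edge occurs $mP/2$ times among all $m$-step paths. Cauchy–Schwarz along the paths gives

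$$\sum_{y,y'\text{ safe}}(h_y-h_{y'})^2\le4m^2P^{1+2\epsilon}\mathcal E(h)/g.$$

Choose the safe $y'$ that minimizes the sum over $y$, and use Eq. (13). We obtain

$$\mathrm{Var}_\rho\,h\le CDm^2P^{3\epsilon}\,\mathcal E(h).$$

Under the evolution $e^{t(K-I)}h$, the variance has time derivative $-\mathcal E$. Also $\min\rho\ge P^{-5m-1}$. Applying the resulting exponential decay to all $|h|\le1$ proves the first claim. Equation (12) follows from $\|\mu e^{t(K-I)}-\mu\|_1\le t\|\mu(K-I)\|_1$. ∎

Take $\delta=10^{-3}$ and $T=P^{5\delta}$. Let $\mu_0$ be the uniform law, $\mu_n=\mu_0K^n$ and $\nu_t=\mu_0e^{t(K-I)}$.

**Lemma 2.** $\mathbb E\|\rho-\nu_T\|_1=O(P^{-1-\delta})$.

*Proof.* Lemma 1 handles the event $D\le P^{4\delta}$. For its complement, form $K'$ by redrawing $p_x$ uniformly from $[1/3,2/3]$ for $x\in\mathcal R$. Primes will refer to this chain, which is independent of $D$. Its law is that of $K$ conditioned on an event of probability bounded below. So Lemma 1 applies to it, with depth at most 3.

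Averaged over the environment, the $K'$ walk is fair until it repeats a vertex or meets $\mathcal R\cup\{0^m,1^m\}$. A fair walk with uniform start has $\Pr(X_i=X_j)=1/P$ for $i\ne j$. Hence $\mathbb E\nu'_t(\mathcal R)=O(P^{2\delta-1})$ for $t\le3P^\delta$. Lemma 1 extends this bound to all $t$ and to $\rho'$.

On the good events of Lemma 1, compare $\rho,\rho',\nu'_T,\nu_T$ in turn. The two kernels differ only on $\mathcal R$, so Eq. (12) and Duhamel's formula give

$$\|\rho-\nu_T\|_1\le2P^\delta D\rho'(\mathcal R)+2P^{-3}+2\int_0^T\nu'_t(\mathcal R)\,dt.$$

By independence and Eq. (11), the expectation of the right side on $\{D>P^{4\delta}\}$ is at most

$$CP^{2\delta-1}\left(P^{\delta}P^{-4\delta}+TP^{-8\delta}\right)=O(P^{-1-\delta}).\qquad∎$$

It remains to compute with short walks. Run two walks one after the other, from independent uniform vertices, for at most $M\ge m$ steps each. Suppose that the first departure from each nonconstant vertex uses a fresh fair bit. A *collision* is either of the following:

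- an arrival at a visited vertex, at the start of the second walk or along a previously unused non-loop edge;
- a first arrival at $0^m$ or $1^m$.

**Lemma 3.** *The probability of two or more collisions is $O(M^5P^{-21/20})$.*

*Proof.* Delete all loop steps, and insert one with probability $1/2$ at the first arrival at each constant vertex. At the cost of a factor 4, we may thus count only collisions of the first kind, with loops now allowed.

Let $W$ be the bit string written up to the first collision, with the second walk's string, if any, placed after the first. Its bits are read from independent fair sequences. Its final window $[j,j+m)$ equals an earlier window $[i,i+m)$. If both windows have a preceding bit in their own strings, then

$$W_{i-1}\ne W_{j-1},\tag{14}$$

because the colliding edge is new. The first collision has probability $O(M^2/P)$.

If the first walk makes this collision and the second makes the next, we gain another factor $O(M^2/P)$. Otherwise the same walk follows old edges, leaves an old vertex $y_0$ by a new edge, and collides after $\ell$ new edges at $y_\ell$. Put $H=\lfloor m/10\rfloor$. If $\ell>H$, the last $H$ bits are fresh and must copy earlier bits. This gains a factor $O(M^22^{-H})$.

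Suppose then that $\ell\le H$, and let the window $y_0$ start at position $\beta$. We find two equal blocks of $W$, each within one string, of length $m-2H$ and starting at $u=\beta+\ell$ and $v$:

- If $y_\ell$ is a window of $W$, let $v$ be its start.
- Otherwise $y_\ell=y_{\ell-d}$ for some $1\le d<\ell$. Then $y_\ell$ has period $d$, and we take $v=u+d$.

Put $\Delta=j-i$. Call two positions *tied* if they are equal or are linked by the equations $W_{i+r}=W_{j+r}$, $0\le r<m$. We claim that no corresponding positions $u+r,v+r$ of the blocks are tied.

Suppose some are. As $r$ decreases, distinct tied positions stay tied until the smaller reaches $i$, and by Eq. (14) the blocks cannot extend further left. So $u$ and $v$ are tied. In the first case, old edges then lead from $y_0$ to $y_\ell$ in exactly $\ell$ steps. But a path of given length at most $m$ is determined by its endpoints, so the branch is not new. In the second case, $\Delta$ divides $d$ and $u\ge i$. The first bit of the branch is then $W_{\beta+m-d}=W_{\beta+m-\Delta}$, which is the bit on the old edge out of $y_0$. Both cases are contradictory, which proves the claim.

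Moreover, the first $H$ positions of the earlier block lie in distinct tied classes. This is clear if $\Delta\ge H$. If $\Delta<H$, the final stretch $[i,j+m)$ repeats a primitive word of length $\Delta$, because this collision was the first. If one of those $H$ positions lay in the stretch, both blocks would contain a full period at the same offsets. Primitivity would give $\Delta\mid v-u$, contrary to the claim. So all $H$ positions precede $i$, and each forms its own class.

Now fix $i,j,u,v$ and the length of the first string, in $O(M^5)$ ways. The first repeat has probability $1/P$. Given it, the tied classes carry independent fair bits. The second repeat links each of $H$ distinct classes to another class, so it imposes at least $H/2$ independent equations. The total probability is $O(M^5P^{-1}2^{-H/2})$. ∎

We apply Lemma 3 both to fair walks and to two $K$-walks $X,X'$ in a common environment, averaged over that environment. Given the trajectories, the $p_x$ remain independent. If a vertex has been left $r$ times, always along $e$, then $p_e$ has density $(r+1)p^r$. In particular, a first departure is fair and a second repeats it with probability $2/3$.

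Take lengths $n,n'\le2T$ and put $j=\min(n,n')$. The event $\max z_x^2>10L$ contributes $O(P^{-3})$ to all the moments below. By Lemma 3 we may therefore discard trajectories with two collisions, with error $O(P^{-1-\delta})$.

With at most one collision, $X_n=X'_{n'}$ requires the second walk to join the first $\ell\le j$ steps before its end and then follow it. Until they join, the walks are fair. Up to the error in Lemma 3, joining has probability $1/(2P)$ if $\ell<j$, since the preceding bits must differ. It has probability $1/P$ if $\ell=j$. Following has probability $(2/3)^\ell$. Summing over $\ell$,

$$\mathbb E\sum_x\mu_n(x)\mu_{n'}(x)=\frac{c_j}{P}+O(P^{-1-\delta}),\qquad c_j=\frac32-\frac12\Big(\frac23\Big)^j.\tag{15}$$

With at most one collision, at least one of the two endpoints has never been left, so its $z_x$ is still standard Gaussian. Since $f$ and $z$ have mean zero, only equal endpoints contribute to the next moment. For $h=f$ or $z$,

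$$\mathbb E[\mu_n(h)\mu_{n'}(h)]=\frac{c_j}{P}\,\mathbb Eh_x^2+O(P^{-1-\delta}).\tag{16}$$

For a single walk, $\mathbb E\mu_n(f)$ receives a contribution only if the endpoint has been left $r\ge1$ times. The walk must then have closed a cycle of length $\ell\ge2$ and stayed on it. The case $r=1$ contributes zero, because $f$ is even under $p\to1-p$. For given $\ell$ and $r\ge2$ there are at most $\ell$ possible closing times, each of probability at most $1/P$. The further full laps have probability $(2/(r+1))^\ell$. By Cauchy–Schwarz, the conditional mean of $|f|$ is $O(\sqrt r)$. Thus

$$|\mathbb E\mu_n(f)|\le\frac CP\sum_{\ell,r\ge2}\ell\sqrt r\Big(\frac2{r+1}\Big)^\ell+O(P^{-1-\delta})=O(1/P).\tag{17}$$

Finally, for $n\ge1$, a walk that ends at $0^m$ with one collision is fair and has last edge $10^m$. So

$$\mathbb E\mu_n(0^m)=\frac1{2P}+O(P^{-1-\delta}).\tag{18}$$

The measure $\nu_T$ is a Poisson mixture of the $\mu_n$, with weight at most $e^{-cT}$ outside $T/2\le n\le2T$. By Lemma 2, both $|\rho(h)-\nu_T(h)|$ and its square have mean $O(L^2P^{-1-\delta})$. Equations (16)–(18) now give Eq. (6) and the first part of Eq. (7). This completes the proof of Theorem 2.

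*Proof of Theorem 3.* The proof of Theorem 2 shows that $\|\pi-\rho\|_1$ and $\sqrt P\,[Q-1-\frac12\rho(f)]$ tend to zero in probability. For fixed $j$, Eqs. (15), (16) and Lemma 2 give

$$\mathbb E\|\rho-\mu_j\|_1\le(2/3)^{j/2}+o(1),\qquad P\,\mathbb E[\rho(f)-\mu_j(f)]^2\to(2/3)^j.\tag{19}$$

Each $P\mu_j(x)$ is at most $2^j$ and depends on boundedly many $z_y$. Each $z_y$ affects boundedly many of them. A sum of $P$ variables with bounded fourth moments, a dependency graph of bounded degree and variance of order $P$ is asymptotically Gaussian [12]. Hence $\sqrt P\mu_j(f)$ tends to a centred Gaussian of variance $2c_j$. Letting $j\to\infty$ in Eq. (19) gives variance $3/4$ for $\sqrt P(Q-1)$.

For all but boundedly many $x$, the backward neighbourhood of depth $j$ is a binary tree. So the empirical law of $P\mu_j(x)$ converges to the law of $Y_j$, where

$$Y_0=1,\qquad Y_{j+1}=UY_j+U'Y'_j .$$

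Here $U,U'$ are uniform, $Y'_j$ is a copy of $Y_j$, and all four are independent. This recursion and its fixed point $4ye^{-2y}$ are known from the $q$-model of bead packs [13]. Indeed, a uniform fraction of a variable with that density is exponential, and two such exponentials sum to that density again. The recursion contracts the mean square distance between coupled laws of mean one by a factor $2/3$. Equation (19) therefore gives the stated law.

Lastly, suppose $N\ge P^\gamma$. By the Berry–Esseen theorem and concentration of $N_x$, the distribution function of $p_x$ is within $N^{-1/3}$ of the uniform one for large $N$. We can thus couple every $p_x$ to its limit within $N^{-1/3}$. Apply Eq. (12) with $\delta<\gamma/3$. Every stationary law of the finite-$N$ chain without loops then approaches $\rho$ in $\ell^1$, in probability. The two escape probabilities are bounded away from zero in probability, so restoring the loops changes the law by $o(1)$. ∎

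These results do not conflict with the simulations at $m=2$ in Ref. [4], since we have not located the value of $m$ beyond which $\mathbb E\sigma$ exceeds $\sigma_c$. Theorem 1 does apply at $m=2$, however. It shows that a long-run average below $\sigma_c$ at $\theta=1/2$ must come from subtracting each run's mean, or from averaging $\sigma$ instead of $\sigma^2$. At large $m$ the excess in Eq. (3) is much smaller than the run-to-run spread, so about half of the individual runs still lie below $\sigma_c$. That spread is $\sqrt{3/2}$ times the one obtained by weighting all histories equally.

At infinite temperature, then, real memory favours on average those histories at which the frozen imbalance is largest. To leading order the whole excess comes from the two histories that can repeat themselves. With two strategies per agent, a stochastic rule of the kind in Ref. [4] can bring $\mathbb E\hat\sigma^2$ below the coin-toss value only by making use of the scores.

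**References**

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] A. Cavagna, J. P. Garrahan, I. Giardina and D. Sherrington, Phys. Rev. Lett. **83**, 4429 (1999).

[3] D. Challet, M. Marsili and R. Zecchina, cond-mat/0004308.

[4] M. Hart, P. Jefferies, N. F. Johnson and P. M. Hui, Phys. Rev. E **63**, 017102 (2001); cond-mat/0006141.

[5] A. C. C. Coolen, J. A. F. Heimel and D. Sherrington, cond-mat/0106635.

[6] D. Challet and M. Marsili, Phys. Rev. E **62**, 1862 (2000).

[7] A. C. C. Coolen, J. Phys. A **38**, 2311 (2005).

[8] K. H. Ho, W. C. Man, F. K. Chow and H. F. Chau, cond-mat/0411554.

[9] C. Sabot, Probab. Theory Relat. Fields **151**, 297 (2011); C. Sabot and L. Tournier, Ann. Inst. H. Poincaré Probab. Stat. **47**, 1 (2011).

[10] C. Sabot, Ann. Probab. **41**, 722 (2013).

[11] C. Bordenave, P. Caputo and J. Salez, Probab. Theory Relat. Fields **170**, 933 (2018).

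[12] P. Baldi and Y. Rinott, Ann. Probab. **17**, 1646 (1989).

[13] S. N. Coppersmith, C.-h. Liu, S. Majumdar, O. Narayan and T. A. Witten, Phys. Rev. E **53**, 4673 (1996).
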